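# A chordal cutoff for the incomplete Gauss–Newton matrix of a chemical database problem and the sparsity threshold one half

Claude

*Autonomous unpublished manuscript*

**Abstract** The incomplete Hessian Newton method (IHN) maps a chemical database to a low-dimensional space while discarding the Hessian blocks of distant pairs of members. This paper asks how many blocks can be discarded at a cost that does not depend on the database. The question is answered for the Gauss–Newton matrix, which equals the Hessian at an exact fit. Every database of distinct members has a pattern that discards at least half of each block row and keeps the relative condition number, taken modulo the null space, below 49 at every configuration and in every dimension. The pattern is a cutoff in the chordal distance of a stereographic projection. No fraction $1/2+\varepsilon$ has such a guarantee. This is proved for the worst planar configuration, and also at an exactly fitting solution in a dimension depending on $\varepsilon$. For worst-case planar conditioning, chordal cutoffs are optimal on every database of $n$ members, up to an absolute factor and $6n$ blocks. In contrast, two outliers can make the condition number of the usual distance cutoff grow at least linearly in $n$.

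**Keywords** Incomplete Hessian matrix · Gauss–Newton matrix · Sparse pattern · Möbius transformation · Chemical database analysis

## 1 Introduction

Let $X_1,\dots,X_n\in R^m$, $n\ge3$, be the distinct members of a database, and set $\delta_{ij}=\|X_i-X_j\|$. The projection problem of [14, 15] is to find a configuration $Y=(Y_1,\dots,Y_n)$ in $R^l$ that minimizes

$$E(Y)=\frac14\sum_{i<j}\omega_{ij}\big(\|Y_i-Y_j\|^2-\delta_{ij}^2\big)^2,\qquad \omega_{ij}=\delta_{ij}^{-4}.\tag{1}$$

The Hessian of $E$ is a dense $n\times n$ array of $l\times l$ blocks. In the IHN method of Xie and Ni [14], the blocks with $\delta_{ij}>\tau$ are set to zero and all others, including the diagonal blocks, are left unchanged. The pattern is chosen once from the database and serves for all iterates.

The analysis in [14] gives linear convergence for a positive definite Hessian under a spectral condition on the pattern. The truncated method is studied further in [16]. However, the Hessian of (1) is singular because of rigid motions, and the analysis does not relate the rate to the number of discarded blocks. Other work concerns the complete matrix: see [9, 10, 13] for stiffness matrices of complete frameworks and [7] for the unweighted version of (1).

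Spectral sparsification [2, 3] produces far sparser approximations, but it deletes and reweights whole terms of the matrix, and the choice depends on $Y$. No such deletion works for all $Y$ (see Sect. 2). To our knowledge, no database-independent bound is known for an IHN pattern that discards a fixed fraction of the blocks.

In this paper, we determine how many blocks can be discarded with such a bound, and which ones. We apply the pattern to the Gauss–Newton part of the Hessian. When $E(Y)=0$, the result is exactly the incomplete Hessian of [14]. When $E(Y)>0$, it omits the residual terms, and we make no claim about the matrix that includes them.

We first show that the relative condition number is controlled by a chordal distance between the members. With a suitable stereographic projection, half of the blocks can always be discarded with a condition number below 49. At an exact fit that spans $R^l$ and has a positive definite incomplete matrix, this gives a local convergence factor of at most 0.96. A pattern with the weaker bound 402 can be computed from the distances in $O(n^2)$ operations.

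We then prove converse results. The worst planar condition number of any pattern is determined, up to absolute factors and $6n$ blocks, by the cross-ratios of its discarded pairs. It follows that discarding a fraction $1/2+\varepsilon$ can make this number exponential in $n$. If $l$ may depend on $\varepsilon$, no uniform bound holds even for the true Hessian at an exactly fitting solution.

Three ideas are adapted from earlier work. Möbius normalization of points on a sphere is used in [11], and maximizing the smallest of a family of caps is the approach of [5]. Cross-ratios govern the spectral gap of a positive matrix in the Birkhoff–Hopf theory [6, 8]. The projection in Lemma 2 is of the kind used to analyze alternating least squares [12].

Section 2 defines the matrices, and Sect. 3 gives the convergence analysis. The half-sparse patterns are constructed in Sect. 4 and shown to be optimal in Sect. 5. Section 6 compares them with the distance cutoff.

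## 2 The incomplete Gauss–Newton matrix

Set $R_{ij}=Y_i-Y_j$ and $r_{ij}=\|R_{ij}\|^2-\delta_{ij}^2$. The Hessian of (1) is

$$H(Y)=\sum_{i<j}(e_i-e_j)(e_i-e_j)^T\otimes\omega_{ij}\big(r_{ij}I_l+2R_{ij}R_{ij}^T\big).$$

The Gauss–Newton matrix $G(Y)$ is obtained by omitting the terms $r_{ij}I_l$.

A *pattern* $P$ is a symmetric set of ordered index pairs that contains every $(i,i)$. Its complement $F$ is the set of *discarded* pairs, so $|P|+|F|=n^2$. The matrix $M(Y)$ has the blocks of $G(Y)$ on $P$ and zero blocks on $F$. With $g$ the gradient of $E$, the iteration is

$$Y^{(k+1)}=Y^{(k)}-\alpha\,M(Y^{(k)})^{-1}g(Y^{(k)}).\tag{2}$$

Write $A[v]=v^TAv$. For $v=(v_1,\dots,v_n)$ with $v_i\in R^l$, define

$$f_{ij}(v)=(Y_i-Y_j)^Tv_i,\qquad f^{\pm}_{ij}=\tfrac12(f_{ij}\pm f_{ji}).$$

The off-diagonal block $(i,j)$ contributes $2\omega_{ij}f_{ij}f_{ji}$ to $G[v]$. Hence, with all sums taken over ordered pairs $i\ne j$,

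$$G[v]=4\sum\omega_{ij}(f^+_{ij})^2,\tag{3}$$

$$M[v]=G[v]+2\sum_F\omega_{ij}\big((f^-_{ij})^2-(f^+_{ij})^2\big)=4\sum_P\omega_{ij}(f^+_{ij})^2+2\sum_F\omega_{ij}f_{ij}^2.\tag{4}$$

In particular, $0\preceq G\preceq2M$.

A *rigid motion* is a vector $z$ with $z_i=\zeta+SY_i$ and $S^T=-S$. It satisfies

$$f_{ij}(z)=\zeta^T(Y_i-Y_j)-Y_j^TSY_i=-f_{ji}(z),\tag{5}$$

so it lies in $\ker G$. If $Y$ affinely spans $R^l$, then $\ker G$ consists exactly of the rigid motions. This is the infinitesimal rigidity of a complete framework [1].

**Definition 1** Suppose that the $Y_i$ are not all equal. Let $\gamma$ and $\Lambda$ be the smallest positive and the largest eigenvalue of $M^{\dagger}G$, where $\dagger$ denotes the pseudoinverse. The *relative condition number* is $\kappa(P,Y)=\Lambda/\gamma$. Its supremum over the configurations that affinely span $R^2$ is denoted by $\kappa^*(P)$.

**Lemma 1** *We have $1\le\Lambda\le2$ and*

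$$\frac1\gamma=\max_{v\notin\ker G}\ \min_{z\in\ker G}\frac{M[v+z]}{G[v]}.\tag{6}$$

*Proof* Since $\ker M\subset\ker G$, both forms descend to $R^{nl}/\ker M$, where $M$ is an inner product. There $\gamma$ is the least Rayleigh quotient of $G$ on the orthogonal complement of its kernel. The squared length of the projection of $v$ onto that complement is $\min_zM[v+z]$, which gives (6). The bound $\Lambda\le2$ follows from $G\preceq2M$. Finally, $M[v]=G[v]$ if only one $v_i$ is nonzero, and this value can be made positive. Thus $\Lambda\ge1$. □

It is essential that the diagonal blocks are kept whole. Take $Y_i=(1,0)$ and $Y_j=(0,1)$, with all other points at the origin, and let $v_i=(0,1)$ be the only nonzero component of $v$. Then only the pair $\{i,j\}$ contributes to (3). Deleting its whole term therefore enlarges the kernel, however the other terms are reweighted.

## 3 The convergence analysis of chordal cutoffs

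By (4), discarding blocks increases the quadratic form only through $f^-$. The next lemma bounds $f^-$ by $f^+$ when the weights have product form.

**Lemma 2** *Let $a_1,\dots,a_n>0$. For every $Y$ and $v$ there is a rigid motion $z$ such that $f=f(v+z)$ satisfies*

$$\sum a_ia_j(f^-_{ij})^2\le\sum a_ia_j(f^+_{ij})^2.\tag{7}$$

*Proof* Let $A$ be the matrix with rows $\sqrt{a_i}\,(1,Y_i^T)$, and let $Q=AA^\dagger$ be the orthogonal projector onto its range. Set $B(v)=\big(\sqrt{a_ia_j}\,f_{ij}(v)\big)$. Since $f_{ij}$ is an affine function of $Y_j$ for each fixed $i$, we have $B(v)Q=B(v)$ for every $v$.

By (5), a rigid motion gives

$$B(z)=ACA^T,\qquad C=\begin{pmatrix}0&-\zeta^T\\ \zeta&S\end{pmatrix},$$

where $C$ is an arbitrary skew-symmetric matrix. Every skew-symmetric $Z$ with $Z=QZQ$ has this form, with $C=A^\dagger Z(A^\dagger)^T$. We may therefore choose $z$ so that $-B(z)$ is the skew-symmetric part of $QB(v)Q$.

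For $B=B(v+z)$, the matrix $QBQ$ is then symmetric and $BQ=B$. Hence

$$\sum a_ia_jf_{ij}f_{ji}=\operatorname{tr}(B^2)=\operatorname{tr}(BQBQ)=\operatorname{tr}\big((QBQ)^2\big)\ge0.$$

This is (7), because $f_{ij}f_{ji}=(f^+_{ij})^2-(f^-_{ij})^2$. □

**Theorem 1** *Suppose that there are positive numbers $a_1,\dots,a_n$ and $K$ with*

$$a_ia_j\le\omega_{ij}\quad\text{for all }i\ne j,\qquad \omega_{ij}\le Ka_ia_j\quad\text{for }(i,j)\in F.\tag{8}$$

*Then $\gamma\ge2/(K+2)$ and $\kappa(P,Y)\le K+2$ for every $l$ and every nonconstant configuration $Y$ in $R^l$.*

*Proof* Given $v$, choose $z$ by Lemma 2 and set $f=f(v+z)$. By (4), (8), (7) and (3),

$$M[v+z]\le G[v]+2K\sum a_ia_j(f^-_{ij})^2\le G[v]+2K\sum\omega_{ij}(f^+_{ij})^2=\Big(1+\frac K2\Big)G[v].$$

Both claims now follow from Lemma 1. □

The exponent 4 in (1) gives (8) a geometric meaning. For $c\in R^m$ and $h>0$, set $\sigma_i=(h^2+\|X_i-c\|^2)^{1/2}$, and map the members stereographically to the unit sphere $S^m$:

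$$\pi_i=\sigma_i^{-2}\big(2h(X_i-c),\ \|X_i-c\|^2-h^2\big).$$

Their chordal distance is

$$q_{ij}=\tfrac12\|\pi_i-\pi_j\|=\frac{h\,\delta_{ij}}{\sigma_i\sigma_j}\le1.\tag{9}$$

**Definition 2** For $0<\theta\le1$, the *chordal cutoff* is the pattern $P(c,h,\theta)=\{(i,j)\mid q_{ij}<\theta\}$.

**Corollary 1** *If $P\supset P(c,h,\theta)$, then (8) holds with $K=\theta^{-4}$. Hence $\kappa(P,Y)\le\theta^{-4}+2$ for every nonconstant $Y$.*

*Proof* With $a_i=h^2/\sigma_i^4$ we have $\omega_{ij}/(a_ia_j)=q_{ij}^{-4}$. □

To turn these bounds into a rate, we make the following assumption.

**Assumption 1** The stationary point $Y^*$ of $E$ affinely spans $R^l$, the matrix $M_*=M(Y^*)$ is positive definite, and $\mu G(Y^*)\preceq H(Y^*)\preceq LG(Y^*)$ with $0<\mu\le L$.

Such $\mu$ and $L$ exist at every spanning local minimizer whose Hessian vanishes only on rigid motions. They do not depend on $P$, and $\mu=L=1$ at an exact fit. By (4), $M_*$ is positive definite unless some nonzero rigid motion has $f_{ij}=0$ on all of $F$.

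**Theorem 2** *Let (8) and Assumption 1 hold, and set*

$$\alpha=\Big(L+\frac{\mu}{K+2}\Big)^{-1},\qquad \beta=\frac{(K+2)L-\mu}{(K+2)L+\mu}.$$

*If $Y^{(0)}$ is close enough to $Y^*$, then (2) converges R-linearly, with factor at most $\beta$, to a configuration congruent to $Y^*$.*

*Proof* Use the inner product defined by $M_*$, with norm $\|\cdot\|_*$. The configurations congruent to $Y^*$ form a smooth manifold $\mathcal O$ of stationary points, whose tangent space at $Y^*$ is $\ker G(Y^*)=\ker H(Y^*)$. Let $\mathcal N$ be its orthogonal complement. By Lemma 1 and Theorem 1, the self-adjoint operator $M_*^{-1}H(Y^*)$ has its spectrum on $\mathcal N$ in $[2\mu/(K+2),\,2L]$. So $I-\alpha M_*^{-1}H(Y^*)$ has norm at most $\beta$ on $\mathcal N$.

For $Y$ near $Y^*$, let $\bar Y$ be the nearest point of $\mathcal O$, and set $e=Y-\bar Y$. As $Y\to Y^*$, we have $g(Y)=H(Y^*)e+o(\|e\|_*)$ and $M(Y)\to M_*$. Also, $e$ is normal to $\mathcal O$ at $\bar Y$, so its distance from $\mathcal N$ is $o(\|e\|_*)$. The next iterate $Y'$ therefore satisfies

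$$\|Y'-\bar Y\|_*\le(\beta+o(1))\|e\|_*,\qquad\|Y'-Y\|_*=O(\|e\|_*).$$

In a small neighborhood of $Y^*$, the distance to $\mathcal O$ thus decreases geometrically and the steps are summable. For a close enough start, the iterates stay in that neighborhood and converge to a point of $\mathcal O$. The hypotheses are invariant under congruence, so the same estimates hold at the limit point and give the factor $\beta$. □

## 4 The selection of a half-sparse pattern

We now choose $c$ and $h$ so that few pairs are close on the sphere.

**Theorem 3** *For every database there are $c$ and $h$ such that $P=P(c,h,\sin(\pi/8))$ has at most $n/2$ blocks in each block row. For every $l$ and every nonconstant $Y$,*

$$\kappa(P,Y)\le26+16\sqrt2<49.$$

*Proof* Call a cap $\{x\in S^m\mid u^Tx\ge\cos\phi\}$, with center $u$ and angular radius $\phi$, *heavy* if it contains more than $n/2$ of the $\pi_i$. Let $\phi(c,h)$ be the least radius of a heavy cap. This function is positive and continuous.

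It also attains its maximum. Indeed, a sequence that leaves every compact subset of $R^m\times(0,\infty)$ has a subsequence along which $\|(c,h)\|\to\infty$ or $(c,h)\to(c_0,0)$. In both cases $\sigma_i^2/h\to\infty$ for all but at most one $i$. By (9), the mutual distances of $n-1>n/2$ of the $\pi_i$ tend to zero, so $\phi(c,h)\to0$.

Fix a maximizer, with value $\phi_0$, and suppose that $\phi_0<\pi/4$. Choose $\phi_1\in(\phi_0,\pi/4)$, and let $w$ be the center of a heavy cap of radius $\phi_0$. Any two heavy caps meet. Hence the center $u$ of every heavy cap of radius at most $\phi_1$ satisfies $w^Tu\ge\cos2\phi_1>0$.

Consider the Möbius transformation

$$T_t(x)=\frac{x-(w^Tx)w+(w^Tx\cosh t-\sinh t)\,w}{\cosh t-w^Tx\sinh t}.$$

It is induced by a Lorentz transformation of the vectors $(1,x)$. Applying that transformation to the unit spacelike vector $(\cot\phi,\,u/\sin\phi)$ shows that $T_t$ maps the cap $(u,\phi)$ to a cap whose radius $\phi_t$ satisfies

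$$\cot\phi_t=\cosh t\,\cot\phi-\sinh t\,\frac{w^Tu}{\sin\phi}.$$

For small $t>0$, every heavy cap with radius in $[\phi_0,\phi_1]$ therefore grows. Every cap of radius above $\phi_1$ keeps a radius above $\phi_0$, because $T_t$ tends uniformly to the identity. So the least heavy radius of the points $T_t\pi_i$ exceeds $\phi_0$.

After composition with an orthogonal map, $T_t$ fixes the pole of the projection. A Möbius transformation of $R^m\cup\{\infty\}$ that fixes $\infty$ is a similarity [4]. Up to an orthogonal map, the points $T_t\pi_i$ are thus the projections for another pair $(c',h')$. This contradicts maximality, and so $\phi_0\ge\pi/4$.

For each $i$, the points $\pi_j$ with $q_{ij}<\sin(\pi/8)$ lie in a cap of radius less than $\pi/4$ about $\pi_i$. This cap is not heavy, which proves the first claim. The second follows from Corollary 1, since $\sin^{-4}(\pi/8)=24+16\sqrt2$. □

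Taking $K=47$ in Theorem 2 gives a rate that does not depend on the data.

**Corollary 2** *Let Assumption 1 hold for the pattern of Theorem 3, and let $E(Y^*)=0$. Then (2) with $\alpha=0.98$ converges locally with factor at most $0.96$.*

The maximization over $(c,h)$ can be avoided at the price of a larger constant.

**Algorithm 1** (Selecting a half-sparse chordal cutoff)

1. [MEDIANS] For each $i$, find the $(\lfloor n/2\rfloor+1)$th smallest of $\delta_{i1},\dots,\delta_{in}$, counting $\delta_{ii}=0$. Call it $\nu_i$.
2. [PROJECTION] Choose $i_0$ with the least $\nu_i$. Set $c=X_{i_0}$ and $h=2\nu_{i_0}$.
3. [CUTOFF] Return $P=\{(i,j)\mid q_{ij}^2<1/20\}$.

Given the distances, this takes $O(n^2)$ operations with linear-time selection.

**Theorem 4** *The pattern of Algorithm 1 has at most $n/2$ blocks in each block row, and $\kappa(P,Y)\le402$ for every nonconstant $Y$.*

*Proof* The bound is Corollary 1. To count blocks, scale the data so that $\nu_{i_0}=1$, fix $i$, and set $r=\|X_i-c\|$.

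Let $r\le5/3$. At most $n/2$ indices $j$ have $\delta_{ij}<1$, because $\nu_i\ge1$. Every other $j$ satisfies

$$q_{ij}^2\ge\frac{4\delta_{ij}^2}{(4+r^2)(4+(r+\delta_{ij})^2)}\ge\frac4{(4+r^2)(4+(r+1)^2)}\ge\frac{81}{1525}>\frac1{20}.$$

Let $r>5/3$. More than $n/2$ indices $j$ have $\|X_j-c\|\le1$, and each of them satisfies

$$q_{ij}^2\ge\frac{4(r-1)^2}{5(4+r^2)}\ge\frac{16}{305}>\frac1{20}.\qquad\square$$

## 5 The optimality of chordal cutoffs and of the fraction one half

The cross-ratio of two pairs $(i,j)$ and $(i',j')$ is

$$\chi=\frac{\delta_{ij'}\,\delta_{i'j}}{\delta_{ij}\,\delta_{i'j'}}.$$

Let $\chi(P)$ be its maximum over $(i,j),(i',j')\in F$, with $\chi(P)=1$ if $F$ is empty. Taking the two pairs equal shows that $\chi(P)\ge1$. If $\chi>1$, the four indices are distinct.

For four distinct indices, there are positive numbers $x,y,x',y'$ with

$$xy'=\delta_{ij'}^2,\qquad x'y=\delta_{i'j}^2,\qquad xy=\chi\delta_{ij}^2,\qquad x'y'=\chi\delta_{i'j'}^2.\tag{10}$$

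Indeed, set $x=1$ and solve the first three equations. The fourth then follows from the definition of $\chi$.

Let $P^+$ be obtained from $P$ by restoring, for each $i$, three shortest discarded pairs $(i,j)$ and their transposes. If there are fewer than three, restore them all. Then $|P^+|\le|P|+6n$.

**Theorem 5** *For every database, every pattern $P$ contains a chordal cutoff with $\theta^{-2}=4\chi(P)+2$. Moreover,*

$$\tfrac16\,\chi(P^+)^2\le\kappa^*(P)\le38\,\chi(P)^2.\tag{11}$$

*Proof* We may assume that $F$ is nonempty. Set $\chi=\chi(P)$. Let $(i',j')$ be a shortest discarded pair, with length $\delta_0$ and midpoint $c$. Set $e=X_{i'}-c$ and $h^2=(\chi+\frac14)\delta_0^2$.

For $(i,j)\in F$, write $u=X_i-c$ and $w=X_j-c$. Both $(i',j')$ and $(j',i')$ are discarded, so

$$\begin{aligned}\chi^2\delta_0^2\delta_{ij}^2&\ge\tfrac12\big(\delta_{ij'}^2\delta_{i'j}^2+\delta_{ii'}^2\delta_{j'j}^2\big)\\&=(\|u\|^2+\|e\|^2)(\|w\|^2+\|e\|^2)-4(u^Te)(w^Te)\\&\ge\big(\|u\|\|w\|-\|e\|^2\big)^2.\end{aligned}$$

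Since $2\|e\|=\delta_0\le\delta_{ij}$, both $\|u\|\|w\|$ and $h^2$ are at most $(\chi+\frac14)\delta_0\delta_{ij}$. Therefore

$$\sigma_i^2\sigma_j^2=(h^2+\|u\|\|w\|)^2+h^2(\|u\|-\|w\|)^2\le(4\chi+2)h^2\delta_{ij}^2.$$

Thus $q_{ij}^{-2}\le4\chi+2$ on $F$, which is the first claim. Corollary 1 gives the upper bound, since $(4\chi+2)^2+2\le38\chi^2$.

For the lower bound, now set $\chi=\chi(P^+)$. We may assume that $\chi>1$. Let $(i,j)$ and $(i',j')$ attain it, and take the numbers in (10). Define

$$Y_i=(x,0),\quad Y_j=(0,y),\quad Y_{i'}=(x',0),\quad Y_{j'}=(0,y'),$$

and put all other points at the origin. There are such points, as shown below, so $Y$ spans the plane.

Let $J$ be the counterclockwise rotation by a right angle. Set $v_p=JY_p$ for $p=i,j$, set $v_p=-JY_p$ for $p=i',j'$, and set $v_p=0$ otherwise. Up to transposition, the only nonzero entries of $f^+(v)$ are $f^+_{ij'}=-xy'$ and $f^+_{i'j}=x'y$. By (3) and (10), $G[v]=16$.

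Since $(i,j)\notin P^+$, there are three indices $o\ne j$ with $(i,o)\in F$ and $\omega_{io}\ge\omega_{ij}$. Choose one outside $\{i',j'\}$, so that $Y_o=0$. Choose $o'$ for $j$ in the same way. For a rigid motion $z_p=\zeta+\psi JY_p$, the entries of $f(v+z)$ on these three pairs are

$$f_{io}=\zeta_1x,\qquad f_{jo'}=\zeta_2y,\qquad f_{ij}=\zeta_1x-\zeta_2y-(\psi+1)xy,$$

and the transposed entries are their negatives. By the Cauchy–Schwarz inequality, their squares sum to at least $(\psi+1)^2x^2y^2/3$. These pairs and their transposes therefore contribute at least $\frac43\chi^2(\psi+1)^2$ to the last expression in (4).

The same argument for $(i',j')$ uses three other pairs and gives $\frac43\chi^2(\psi-1)^2$. Hence $M[v+z]\ge\frac83\chi^2$ for all $z\in\ker G$. Lemma 1 gives $\kappa(P,Y)\ge1/\gamma\ge\chi^2/6$. □

Applying the first claim to $P^+$, and then using Corollary 1 and (11), gives the following result.

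**Corollary 3** *For every database and every pattern $P$, there is a chordal cutoff $P'$ with $|P'|\le|P|+6n$ and $\kappa^*(P')\le228\,\kappa^*(P)$.*

To show that one half cannot be improved, we need a counting lemma.

**Lemma 3** *Let $W$ be a nonempty symmetric set of off-diagonal pairs in $\{1,\dots,k\}^2$. Among its increasing pairs, let $(i,j)$ have the least second entry and $(i',j')$ the greatest first entry. Then $|W|\le\frac12(k+1+i'-j)^2$.*

*Proof* Every increasing pair lies in $\{1,\dots,i'\}\times\{j,\dots,k\}$. So $|W|\le2i'(k+1-j)$, and the arithmetic–geometric mean inequality applies. □

**Theorem 6** *Let $0<\varepsilon\le1/2$ and $n\ge40/\varepsilon$, and let the members be the collinear points $X_i=2^ie_1$. Every pattern with $|F|\ge(\frac12+\varepsilon)n^2$ has $\kappa^*(P)\ge2^{\varepsilon n}$.*

*Proof* Apply Lemma 3 to the complement of $P^+$, and set $p=i'-j$. Since $n\ge80$,

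$$(n+1+p)^2\ge(1+2\varepsilon)n^2-12n\ge\big(\sqrt{1+2\varepsilon}\,n-7\big)^2.$$

As $\sqrt{1+2\varepsilon}\ge1+0.8\varepsilon$, we get $p\ge0.8\varepsilon n-8\ge0.6\varepsilon n$. In particular $i<j<i'<j'$, and

$$\chi(P^+)\ge\delta_{i'j}/\delta_{ij}\ge2^p-1.$$

By (11), $\kappa^*(P)\ge2^{2p-5}\ge2^{\varepsilon n}$. □

The configuration used in Theorem 6 depends on the pattern and need not be a minimizer. In a higher dimension, both restrictions can be removed.

**Theorem 7** *For every $0<\varepsilon\le1/2$ there is a dimension $l$ with the following property. For every $C>0$, there are arbitrarily large databases $X$ affinely spanning $R^l$ on which every pattern with $|F|\ge(\frac12+\varepsilon)n^2$ has $\kappa(P,X)>C$. Here $Y=X$ is a global minimizer and $G(X)=H(X)$.*

*Proof* Set $k=\lceil5/\varepsilon\rceil$, $d=2\binom k4$ and $l=d+1$. Fix any integer $N>4d/\varepsilon$, and let $T\ge2$. The database will consist of $k$ groups of $N$ members, so that $n=kN$.

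For each quadruple $s<t<s'<t'$ in $\{1,\dots,k\}$, reserve its own two coordinates $a,b$ of $R^d$. Take the numbers (10) for the pairs $(T^s,T^t)$ and $(T^{s'},T^{t'})$ on the real line. Their cross-ratio is at least $T-1$. Define diagonal $d\times d$ matrices $A_1,\dots,A_k$ by

$$(A_s)_{aa}=x,\quad(A_t)_{bb}=y,\quad(A_{s'})_{aa}=x',\quad(A_{t'})_{bb}=y',$$

with all unassigned entries zero.

Let $u_p=(p,p^2,\dots,p^d)$ for $1\le p\le N$. Any $d+1$ of these vectors are affinely independent. Group $s$ consists of the points

$$X_{s,p}=(T^s,\ \eta A_su_p),\qquad1\le p\le N.$$

Choose $\eta>0$ so small that every weight between different groups $s,t$ lies between $\frac12|T^s-T^t|^{-4}$ and $|T^s-T^t|^{-4}$. The members are distinct, because each $A_s$ is nonzero. They span $R^l$, because the ranges of the $A_s$ together span $R^d$.

Call two different groups a *thick pair* if more than $2dN$ of the $N^2$ pairs between them are discarded. There must be thick pairs $(s,t)$ and $(s',t')$ with $s<t<s'<t'$. Otherwise Lemma 3 allows at most $(k+1)^2/2$ ordered thick pairs, and

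$$|F|\le\tfrac12(k+1)^2N^2+kN^2+2dNk^2<(\tfrac12+\varepsilon)n^2.$$

Fix such a quadruple, with coordinates $a,b$ and cross-ratio $\chi$.

Next, let $W\subset\{1,\dots,N\}^2$ have more than $2dN$ elements. At least $d+1$ of its rows then have at least $d+1$ elements each. Hence a function $\varphi(u,u')$ that is affine in each argument and vanishes at $(u_p,u_{p'})$ for all $(p,p')\in W$ is identically zero. There are finitely many sets $W$, so some $c_0=c_0(d,N)>0$ satisfies

$$\sum_{(p,p')\in W}\varphi(u_p,u_{p'})^2\ge c_0\|\varphi\|^2\tag{12}$$

for all such $W$ and all functions $\varphi$ affine in each argument. Here $\|\varphi\|$ is the Euclidean norm of the coefficients.

Let $J$ map $e_a$ to $e_b$, $e_b$ to $-e_a$, and the other coordinate vectors to zero. Set $v_i=JX_i$ on groups $s,t$, set $v_i=-JX_i$ on groups $s',t'$, and set $v_i=0$ elsewhere. In the $(a,b)$-plane, groups $s,s'$ project to the $a$-axis, groups $t,t'$ to the $b$-axis, and all others to the origin. As in Theorem 5, $f^+(v)$ is nonzero only between groups $s,t'$ and between groups $s',t$. There $\omega_{ij}(f^+_{ij})^2\le\eta^4N^{4d}$ by (10), so

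$$G[v]\le16\eta^4N^{4d+2}.$$

Let $z_i=\zeta+SX_i$ be a rigid motion. For $i=(s,p)$ and $j=(t,p')$, formula (5) shows that $f_{ij}(v+z)$ is affine in each of $u_p$ and $u_{p'}$. The coefficient of $(u_p)_a(u_{p'})_b$ is $-\eta^2xy(S_{ba}+1)$. For groups $s',t'$, the corresponding coefficient is $-\eta^2x'y'(S_{ba}-1)$. By (4), (10) and (12),

$$M[v+z]\ge c_0\eta^4\chi^2\big((S_{ba}+1)^2+(S_{ba}-1)^2\big)\ge2c_0\eta^4(T-1)^2.$$

Lemma 1 gives $\kappa(P,X)\ge c_0(T-1)^2/(8N^{4d+2})$. Since $c_0$ depends on neither $T$ nor $P$, this exceeds $C$ for large $T$. □

## 6 A comparison with the distance cutoff

The pattern of [14] is $P_\tau=\{(i,j)\mid\delta_{ij}\le\tau\}$, where $\tau$ is $\xi$ times the root mean square distance. The best-performing value tested there is $\xi=0.5$. We examine it on a database for which bounds can be computed by hand.

Let $N\ge15$ be a multiple of 3. Take the vertices of a regular $N$-gon on the unit circle, together with two outliers $X_\pm=(\sqrt N,\pm1)$. The mean squared distance is

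$$\frac{2(3N^2+4N+4)}{(N+1)(N+2)}\in[4,6],$$

so $\xi=0.5$ gives $1\le\tau\le\sqrt{3/2}$.

**Theorem 8** *For this database, let $1\le\tau<\sqrt3$ and $l=2$. At the exact solution $Y=X$,*

$$\kappa(P_\tau,X)\ge N/65.$$

*If the single pair of outliers is added to $P_\tau$, then $\kappa\le18$ at every nonconstant configuration.*

*Proof* Set $r=\|X_\pm\|=\sqrt{N+1}\ge4$, and let $J$ be the counterclockwise rotation by a right angle. Take $v_\pm=JX_\pm/\sqrt N$ and $v_i=0$ on the polygon. Only the $2N$ pairs of an outlier and a vertex contribute to $G[v]$. For these, $|f_{\pm j}|\le r/\sqrt N$ and $f_{j\pm}=0$. Therefore

$$G[v]\le\frac{4r^2}{(r-1)^4}\le\frac{13}N.$$

Let $z_i=\zeta+\psi JX_i$. The vertices split into $N/3$ equilateral triangles, whose sides have length $\sqrt3$ and are discarded. By (4) and (5), each triangle contributes $2\|\zeta\|^2+\psi^2$ to $M[v+z]$. The outlier pair is also discarded, so

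$$M[v+z]\ge(1+\zeta_2+\psi\sqrt N)^2+\frac N3(\zeta_2^2+\psi^2)\ge\frac1{4+3/N}\ge\frac15,$$

where the second step is the Cauchy–Schwarz inequality. Lemma 1 gives the first claim.

For the second, take $c=0$ and $h=1$. A discarded pair of vertices has $q_{ij}=\delta_{ij}/2>1/2$. A vertex and an outlier have

$$q_{ij}^2\ge\frac{(r-1)^2}{2(1+r^2)}\ge\frac9{34}>\frac14.$$

So Corollary 1 applies with $\theta=1/2$. □

The two outliers are at least as far apart as any two vertices, so the distance cutoff discards their pair. On the sphere they almost coincide, and the chordal cutoff keeps it.

Two questions remain open. The first is the exact threshold when $l$ is fixed and the bound is required only at an exactly fitting solution. Theorems 3 and 7 show that one half of the blocks can always be discarded, and that no larger fraction works for all $l$. The second is what can be guaranteed at a nonzero residual when the terms $r_{ij}I_l$ are retained in the incomplete matrix.
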